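\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{One Ratio Decides -- A Short Proof and a Correction\\ of the Popularity Bias Threshold Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender trained on its current users can drive a niche class of users away. Shashidhar et al.\ model this feedback by a planar differential equation. Their main theorem gives a class-imbalance threshold above which the system moves towards losing the niche class, and an interval condition said to be equivalent to losing it in the limit. We prove the threshold statement in full from the normal equation of least squares. The equivalence cannot be proved as printed, because both of its directions are false, as we show by explicit examples. We correct the condition, prove in a few lines that the corrected condition forces convergence, and give a criterion that is both necessary and sufficient. For isotropic covariances we prove the theorem exactly as printed.
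\end{abstract}

\section{Introduction}

A recommendation system learns from the users who visit it, and users visit less often when it serves them badly. Shashidhar et al.\ \cite{stay} study this loop for a popular class and a niche class, whose arrival rates form a point $\alpha\in[0,1]^2$. Popularity bias is convergence to $(1,0)$, where only the popular class remains.

Their central result, \cite[Theorem 4.2]{stay}, makes two assertions. The first is that the state moves towards $(1,0)$ when the popular fraction $p$ exceeds a state-dependent threshold $p^\ast$. The second is that the state then converges to $(1,0)$ if and only if an interval condition, reproduced in \eqref{eq:printed}, holds. The proof outlined there solves two sign inequalities together, discards cases by the Cauchy--Schwarz inequality, and then differentiates $p^\ast$.

We base the argument on one identity and one ratio. The identity says that the class-weighted mean margin of a least-squares classifier is positive. One sign inequality therefore implies the other, and no cases arise. The ratio compares the odds of $p$ with the odds of $p^\ast$, and the monotonicity condition can be read from its logarithmic differential.

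This gives three results. First, we prove the threshold assertion at full strength, together with a corrected convergence assertion (Theorem~\ref{thm:main}). Second, we prove the printed theorem unchanged for isotropic covariances, which include the baseline experiment of \cite{stay}, and its sufficiency half for two-dimensional features (Proposition~\ref{prop:printed}). Third, we show that in general the printed condition is \emph{neither sufficient nor necessary} (Section~\ref{sec:examples}). Thus we do not prove the second assertion as printed, and no proof of it exists. We also give short proofs of the companion Theorems 4.1 and 4.3 of \cite{stay}; its Theorem 4.4 is not treated. The main proof needs only Lemma~\ref{lem:margin} and Section~\ref{sec:main}.

\section{Related Work}

The closest work is \cite{stay}. The model, the threshold, the reduction of the drift to the sign of a mean margin, and the idea of making $p^\ast$ monotone along the motion all come from that paper. We know of no other proof of its theorem. Our comparison is with the statements and proof sketches in its main text, as its supplement was not available to us. Earlier, Hashimoto et al.\ \cite{hashimoto} and Zhang et al.\ \cite{zhang} showed that retraining can shrink a minority group. Dean et al.\ \cite{dean} and Saig and Rosenfeld \cite{saig} analysed related participation dynamics through a monotone scalar quantity, namely total risk or accuracy. Our algebraic tools are standard: the normal equation, the derivative of a matrix inverse and, in Lemma~\ref{lem:cov}, a low-rank calculation of Sherman--Morrison--Woodbury type.

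\section{Dynamic Model Formulation}

\paragraph{Classes and arrivals.}
We use the model of \cite{stay}. The popular class $i=1$ makes up a fraction $p\in(0,1)$ of the users, and the niche class is $i=-1$. Class $i$ has walk-up rate $\alpha_i\in[0,1]$, so the arrival probabilities are
\[
w_1=p\alpha_1,\qquad w_{-1}=(1-p)\alpha_{-1}.
\]

\begin{assumption}\label{ass}
Class $i$ has features $X\sim\mathcal N(\mu_i,\Sigma_i)$ in $\mathbb R^d$, with $\Sigma_i$ positive definite. The means are non-collinear, that is, linearly independent.
\end{assumption}

This assumption is in force throughout. It corresponds to Assumptions 2 and 4 of \cite{stay}. The other two assumptions there serve to derive the following equation, which is the subject of all the theorems.

\subsection{The Reduced Two-Time-Scale System}

The recommender predicts the class by the sign of $\theta^\top X$, where $\theta$ minimises squared error with ridge parameter $\lambda>0$. In the two-time-scale limit \cite{borkar,stay}, $\theta$ is optimal for the current rates. With $S_i=\Sigma_i+\mu_i\mu_i^\top$, it solves the normal equation
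\begin{equation}\label{eq:normal}
A\theta=w_1\mu_1-w_{-1}\mu_{-1},\qquad A=w_1S_1+w_{-1}S_{-1}+\lambda I .
\end{equation}
Let $\hat p_i$ be the probability that a user of class $i$ is classified correctly. The rates obey
\begin{equation}\label{eq:ode}
\dot\alpha_i=
\begin{cases}
0&\text{if $\alpha_i=1$ and $f_i>0$},\\
f_i&\text{otherwise},
\end{cases}
\qquad f_i=w_i(2\hat p_i-1).
\end{equation}
A \emph{trajectory} is a locally absolutely continuous curve in $[0,1]^2$ that satisfies \eqref{eq:ode} for almost all $t\ge0$. We write $\alpha^0$ for its initial state. Since $|f_i|\le\alpha_i$, we have $\alpha_i(t)\ge\alpha_i^0e^{-t}$, so positive rates stay positive.\footnote{Our proofs apply to every trajectory. For existence, recall that the projected equation of a Lipschitz vector field on a convex polyhedron has a unique solution from each initial point \cite{dupuis}. Here $f$ is smooth away from the origin by \eqref{eq:drift}. For $\alpha^0\in(0,1]^2$ and a horizon $T$, apply that result on $[\delta,1]^2$ with $0<\delta<e^{-T}\min_i\alpha_i^0$.}

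\subsection{Characterising the Drift}

Define the following functions of $\alpha$:
\[
c=\mu_1^\top A^{-1}\mu_{-1},\qquad n_i=\mu_i^\top A^{-1}\mu_i>0,\qquad m_i=i\,\theta^\top\mu_i=w_in_i-w_{-i}c .
\]
We call $m_i$ the \emph{mean margin} of class $i$.

\begin{lemma}\label{lem:margin}
On $[0,1]^2\setminus\{(0,0)\}$, the drift $f_i$ is continuous and has the sign of $\alpha_im_i$. Moreover,
\begin{equation}\label{eq:energy}
w_1m_1+w_{-1}m_{-1}=\theta^\top A\theta>0 .
\end{equation}
\end{lemma}

\begin{proof}
The means are independent, so $\theta\ne0$. Multiplying \eqref{eq:normal} by $\theta^\top$ gives \eqref{eq:energy}. In class $i$, the variable $i\,\theta^\top X$ is Gaussian with mean $m_i$. Writing $\Phi$ for the standard normal distribution function, we obtain
\begin{equation}\label{eq:drift}
f_i=w_i\Bigl[2\Phi\Bigl(m_i\big/\sqrt{\theta^\top\Sigma_i\theta}\Bigr)-1\Bigr],
\end{equation}
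which gives the other claims.
\end{proof}

The next lemma is used only in Sections~\ref{sec:both} and~\ref{sec:printed}.

\begin{lemma}\label{lem:cov}
Let $N=w_1\Sigma_1+w_{-1}\Sigma_{-1}+\lambda I$, and let $\Delta>0$ be the Gram determinant of the means for the inner product $\langle u,v\rangle_{N^{-1}}=u^\top N^{-1}v$. Then
\[
n_{-1}\langle\mu_1,\mu_{-1}\rangle_{N^{-1}}=c\,\bigl(\|\mu_{-1}\|_{N^{-1}}^2+w_1\Delta\bigr).
\]
\end{lemma}

\begin{proof}
The vector $u=A^{-1}\mu_{-1}$ satisfies $Nu=(1-w_{-1}n_{-1})\mu_{-1}-w_1c\,\mu_1$. Take the $N^{-1}$ inner product of both sides with $\|\mu_{-1}\|_{N^{-1}}^2\mu_1-\langle\mu_1,\mu_{-1}\rangle_{N^{-1}}\mu_{-1}$, whose products with $\mu_{-1}$ and $\mu_1$ are $0$ and $\Delta$.
\end{proof}

\section{Convergence Analysis}

\subsection{The Two Classes Cannot Both Drop Off}

\begin{theorem}\label{thm:origin}
No trajectory with $\alpha^0\ne(0,0)$ converges to $(0,0)$.
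\end{theorem}

\paragraph{Intuition.}
Near the origin, the class that contributes the longer vector to the right side of \eqref{eq:normal} is growing.

\begin{proof}
Let $V=\max_i w_i\|\mu_i\|$, which is positive along the trajectory. If $i$ attains the maximum, then
\[
m_i\ge w_i\bigl(n_i-|c|\,\|\mu_i\|/\|\mu_{-i}\|\bigr).
\]
At the origin $A=\lambda I$, so the bracket is positive for both $i$ by the strict Cauchy--Schwarz inequality. It remains positive in a neighbourhood $U$ of the origin. At almost every time, $\dot V=\dot w_i\|\mu_i\|$ for a maximising $i$. Hence $V$ does not decrease while the trajectory is in $U$, and it cannot tend to $0$.
\end{proof}

\subsection{Emergence of Popularity Bias}\label{sec:main}

At a state $\alpha\in(0,1]^2$ with $c>0$, put $B_i=A^{-1}S_iA^{-1}$ and
\[
p^\ast=\frac{\alpha_{-1}n_{-1}}{\alpha_1c+\alpha_{-1}n_{-1}},\qquad
D_i=\frac{\mu_{-1}^\top B_i\mu_1}{c}-\frac{\mu_{-1}^\top B_i\mu_{-1}}{n_{-1}} .
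\]
In this notation, the condition that \cite[Theorem 4.2]{stay} asserts to be equivalent to convergence is
\begin{equation}\label{eq:printed}
D_1\le 1/w_1\quad\text{and}\quad D_1\ge-1/w_{-1}. \tag{P}
\end{equation}
The corrected condition differs in one subscript:
\begin{equation}\label{eq:correct}
D_1\le 1/w_1\quad\text{and}\quad D_{-1}\ge-1/w_{-1}. \tag{C}
\end{equation}

\begin{theorem}\label{thm:main}
At every state in $(0,1]^2$ with $c>0$:
\begin{enumerate}
\item[(a)] The drift points towards $(1,0)$, meaning $f_1>0>f_{-1}$, if and only if $p>p^\ast$.
\item[(b)] We have $\partial p^\ast/\partial\alpha_1\le0\le\partial p^\ast/\partial\alpha_{-1}$ if and only if \eqref{eq:correct} holds.
\end{enumerate}
For every trajectory with $\alpha^0\in(0,1]^2$:
\begin{enumerate}
\item[(c)] If $c>0$ and $p>p^\ast$ at $\alpha^0$, and \eqref{eq:correct} holds at each visited state with $c>0$, then $\alpha(t)\to(1,0)$.
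\item[(d)] If $c>0$ on $[0,1]^2$, then $\alpha(t)\to(1,0)$ if and only if $\limsup_{t\to\infty}p^\ast(\alpha(t))<p$.
\end{enumerate}
\end{theorem}

Part (a) contains the first assertion of \cite{stay}. Part (b) is the equivalence at which its proof sketch aims. Parts (c) and (d) replace its second assertion.

\paragraph{Intuition.}
The niche margin is the niche class's own contribution $w_{-1}n_{-1}$ minus the interference $w_1c$ from the popular class. When interference wins, the niche class shrinks, and \eqref{eq:energy} makes the popular class grow. Condition \eqref{eq:correct} says that neither movement lowers the ratio of interference to own contribution.

\begin{proof}
On $(0,1]^2$ define
\[
R=\frac{w_1c}{w_{-1}n_{-1}} .
\]
Then $m_{-1}=w_{-1}n_{-1}(1-R)$. Where $c>0$, we also have $R=\frac{p}{1-p}\cdot\frac{1-p^\ast}{p^\ast}$.

(a) The statements $p>p^\ast$, $R>1$ and $m_{-1}<0$ are therefore equivalent. By \eqref{eq:energy}, $m_{-1}<0$ forces $m_1>0$. Each $f_i$ has the sign of $m_i$.

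(b) Since $\partial A^{-1}/\partial w_i=-B_i$, we have $D_i=\partial\log(n_{-1}/c)/\partial w_i$. Hence
\begin{equation}\label{eq:dlog}
\mathrm d\log R=\Bigl(\frac1{w_1}-D_1\Bigr)\mathrm dw_1-\Bigl(\frac1{w_{-1}}+D_{-1}\Bigr)\mathrm dw_{-1}.
\end{equation}
Condition \eqref{eq:correct} says that both brackets are non-negative, and $p^\ast$ is a function of $R$ with negative derivative.

For (c) and (d) we use the implication
\begin{equation}\label{eq:trap}
\liminf_{t\to\infty}R(\alpha(t))>1\quad\Longrightarrow\quad\alpha(t)\to(1,0).
\end{equation}
To prove it, note that by (a), $\alpha_1$ is eventually non-decreasing and $\alpha_{-1}$ is eventually decreasing. So $\alpha(t)$ has a limit $\bar\alpha$ with $\bar\alpha_1>0$. The velocity of a bounded coordinate cannot have a non-zero limit. If $\bar\alpha_{-1}>0$, then $R(\bar\alpha)>1$ and $\dot\alpha_{-1}\to f_{-1}(\bar\alpha)<0$. Hence $\bar\alpha_{-1}=0$. Now \eqref{eq:energy} gives $f_1(\bar\alpha)>0$, which in the same way rules out $\bar\alpha_1<1$.

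(c) As long as $R>1$, we have $c>0$, and (a) gives $\dot w_1\ge0\ge\dot w_{-1}$. By \eqref{eq:dlog} and \eqref{eq:correct}, $R$ does not decrease during this time. There is thus no first time at which $R=1$. So $R\ge R(\alpha^0)>1$ for all time, and \eqref{eq:trap} applies.

(d) Sufficiency is \eqref{eq:trap}. Conversely, if $\alpha(t)\to(1,0)$, then $p^\ast\to0$ because $c(1,0)>0$.
\end{proof}

We record a consequence for later use. Let $Q=[\alpha_1^0,1]\times(0,\alpha_{-1}^0]$. Then
\begin{equation}\label{eq:box}
\inf_Q R>1\quad\Longrightarrow\quad\text{the trajectory stays in $Q$ and converges to $(1,0)$.}
\end{equation}
Indeed, while $R>1$ the trajectory stays in $Q$ by (a). So $R$ never reaches $1$, and \eqref{eq:trap} applies.

\subsection{Retention of Both Classes}\label{sec:both}

\begin{theorem}\label{thm:both}
If $\langle\mu_1,\mu_{-1}\rangle_{N^{-1}}<0$ on $[0,1]^2$, then every trajectory with $\alpha^0\in(0,1]^2$ reaches $(1,1)$ in finite time and stays there.
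\end{theorem}

\paragraph{Intuition.}
When the interference is negative, each class adds to the margin of the other.

\begin{proof}
Lemma~\ref{lem:cov} gives $c<0$, so $m_i=w_in_i-w_{-i}c>0$ on $(0,1]^2$. The trajectory therefore stays in the compact set $[\alpha_1^0,1]\times[\alpha_{-1}^0,1]$, on which both drifts have a positive minimum.
\end{proof}

\subsection{Where the Printed Condition Is Valid}\label{sec:printed}

\begin{proposition}\label{prop:printed}
Suppose that $c>0$ on $[0,1]^2$ and that $p>p^\ast$ at $\alpha^0\in(0,1]^2$.
\begin{enumerate}
\item[(i)] If $\Sigma_i=\sigma_i^2I$ for both classes, then \eqref{eq:printed} and \eqref{eq:correct} hold throughout $(0,1]^2$, and $\alpha(t)\to(1,0)$. In particular, the printed equivalence is true.
\item[(ii)] If $d=2$ and $D_1\le1/w_1$ throughout $(0,1]^2$, then $\alpha(t)\to(1,0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Here $N=kI$ with $k=w_1\sigma_1^2+w_{-1}\sigma_{-1}^2+\lambda$. Let $\Delta_0$ be the Euclidean Gram determinant of the means. By Lemma~\ref{lem:cov}, $n_{-1}/c$ is a constant multiple of $H=\|\mu_{-1}\|^2+w_1\Delta_0/k$, so $D_i=\partial\log H/\partial w_i$. With $\tau=w_1\Delta_0/(kH)\in(0,1)$, this gives
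\[
w_1D_1=\tau\Bigl(1-\frac{w_1\sigma_1^2}{k}\Bigr)\in(0,1),\qquad
w_{-1}D_{-1}=-\tau\,\frac{w_{-1}\sigma_{-1}^2}{k}\in(-1,0).
\]
Both conditions follow, and Theorem~\ref{thm:main}(c) gives convergence.

(ii) Fix $\alpha_1=\alpha_1^0$. The adjugate is linear on $2\times2$ matrices, so
\[
-m_{-1}\det A=\mu_{-1}^\top\adj(A)\,(w_1\mu_1-w_{-1}\mu_{-1})
\]
is a quadratic in $w_{-1}$ with leading coefficient $-\mu_{-1}^\top\adj(S_{-1})\mu_{-1}<0$. It is positive at $\alpha_{-1}=0$ and at $\alpha_{-1}=\alpha_{-1}^0$, and by concavity it is positive in between. Thus $R>1$ on the left edge of $Q$, and then on all of $Q$ by \eqref{eq:dlog}. Since $R\to\infty$ uniformly on $Q$ as $\alpha_{-1}\to0$, we get $\inf_QR>1$. Apply \eqref{eq:box}.
\end{proof}

\section{Counterexamples}\label{sec:examples}

The statement in \cite{stay} does not say at which states \eqref{eq:printed} is to hold. The examples below refute it whether \eqref{eq:printed} is required initially, along the whole trajectory, at all late times, or throughout $(0,1]^2$.

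Both use $p=\frac12$ and $\lambda=1$. Write $\alpha=(x,y)$ and $\rho=c/n_{-1}$, so that
\[
R=x\rho/y,\qquad D_1=-2\,\partial_x\log\rho .
\]
We specify $S_i$ and $\mu_i$, and set $\Sigma_i=S_i-\mu_i\mu_i^\top$. In each case the means are independent and $\|\mu_i\|^2$ is smaller than the least eigenvalue of $S_i$. Hence Assumption~\ref{ass} holds.

\subsection{The Printed Condition Is Not Sufficient}

Take $\alpha^0=(0.9,0.9)$ and
\[
\mu_1=10^{-4}(63,-184,127),\quad \mu_{-1}=10^{-4}(1,1,1),\quad S_1=\tfrac1{50}I,\quad S_{-1}=\diag(2,4,6).
\]
With $s=1+x/100$ and $z=y/s\in[0,1]$, we have $A=s\diag(1+z,1+2z,1+3z)$. Therefore
\[
\rho=\frac{\frac{63}{1+z}-\frac{184}{1+2z}+\frac{127}{1+3z}}{\frac1{1+z}+\frac1{1+2z}+\frac1{1+3z}}
=\frac{1+5(4z-1)^2}{3+12z+11z^2},
\]
and $c>0$ on $[0,1]^2$.

\paragraph{Condition \eqref{eq:printed} holds everywhere.}
In the last fraction, the logarithmic $z$-derivative of the numerator has absolute value at most $40/(2\sqrt5)<9$. That of the denominator lies in $[0,4]$. As $|\partial_xz|\le1/100$, we get $|D_1|\le0.26$. The interval $[-1/w_{-1},1/w_1]$ always contains $[-2,2]$.

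\paragraph{The system starts above the threshold.}
At $\alpha^0$ we have $z=900/1009>7/8$. The numerator exceeds $32$ and the denominator is at most $26$. So $R=\rho>1$, which means $p>p^\ast$.

\paragraph{The niche class survives.}
On the line $y=1/4$ we have $0.99\le4z\le1$. The numerator is below $1.001$ and the denominator exceeds $5$. Thus $R=4x\rho<1$ and $f_{-1}>0$ on this line. By continuity of $f_{-1}$, the trajectory cannot reach the line from above. Hence $\alpha_{-1}(t)>1/4$ for all $t$, and the trajectory does not converge to $(1,0)$.

By Proposition~\ref{prop:printed}(ii), three is the least dimension in which an example with all these properties exists.

\subsection{Neither Condition Is Necessary}

Take $\alpha^0=(0.9,0.1)$ and
\[
\mu_1=\tfrac1{10}(-2,5),\qquad \mu_{-1}=\tfrac1{10}(1,1),\qquad S_1=S_{-1}=\diag(2,6).
\]
With $z=x+y\in[0,2]$, we have $A=\diag(1+z,1+3z)$ and $\rho=(3-z)/(2+4z)$. Again $c>0$ on $[0,1]^2$.

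On $Q=[0.9,1]\times(0,0.1]$ we have $\rho\ge1.9/6.4>1/4$, so $R>9/4$. By \eqref{eq:box}, the trajectory stays in $Q$ and converges to $(1,0)$. However, $(3-z)(1+2z)\le49/8$ for all $z$, so throughout $Q$,
\[
w_1D_1=\frac{7x}{(3-z)(1+2z)}\ge\frac{8x}{7}\ge\frac{36}{35}>1 .
\]
Both \eqref{eq:printed} and \eqref{eq:correct} fail at every time and in the limit. In particular, the converse of Theorem~\ref{thm:main}(c) is false.

\section{Conclusion \& Future Work}

The threshold of \cite{stay} follows from the positivity of $\theta^\top A\theta$, and convergence under the corrected condition follows from the monotonicity of one ratio. The printed equivalence holds for isotropic covariances but fails in both directions in general.

The convergence proofs use Gaussian features only through the sign and continuity of the drift, so they apply to any feature distributions with those two properties. All our statements concern the reduced equation \eqref{eq:ode}. Bounding the probability that the underlying stochastic recursion has the same limit is a natural next step.

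\end{document}
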